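\documentclass{llncs}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\mm}{\mathcal{M}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\shp}{\tau_{\mathrm{shp}}}
\newcommand{\ex}{\mathrm{exit}}
\begin{document}

\title{When Is Content Just Shape?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Decidable Width Dichotomy for Heap Specifications}
\institute{}
\maketitle

\begin{abstract}
The general decision procedures of shape analysis rely on heaps having bounded tree-width. Content invariants, such as the multiplicities of a UML diagram, constrain further pointers which run across the shapes. We determine when such invariants lead beyond bounded tree-width. We consider specifications of finite heaps which combine a monadic second-order shape of bounded tree-width, a sentence of two-variable logic with counting, and ranked forests that share edges only within the shape. We prove that their models either have bounded tree-width or include arbitrarily large heaps whose tree-width is linear in their size, and that it is decidable which case holds. The same is true of clique-width. For two-variable logic with counting and two ranked forests, with numbers in unary, boundedness of tree-width is coNEXPTIME-complete. It follows that one can decide whether a specification without hidden binary relations is equivalent to an inductive shape definition, by which we mean a hyperedge-replacement grammar. With hidden binary relations this last question is undecidable.
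\end{abstract}

\section{Introduction}\label{se:intro}

To verify a pointer program one needs finite descriptions of infinite sets of heaps. For \emph{shapes} such as lists and trees, the usual descriptions are inductive definitions in separation logic (SL)~\cite{Rey02}, graph grammars, and sentences of monadic second-order logic (MSO). The general decision procedures for these formalisms depend on a bound on the tree-width of the heaps~\cite{CE12,IRS13}.

Calvanese, Kotek, \v{S}imkus, Veith and Zuleger~\cite{CKSVZ} proposed to specify the \emph{content} of data structures as well: which objects refer to which, and how often. They write content invariants in a description logic, and embed both shape and content into $CT^2$, the extension of the two-variable logic with counting $C^2$ by forests~\cite{CW16}. Kotek, Veith and Zuleger~\cite{KVZ16} later showed that $C^2$ can be combined with any MSO shape of bounded tree-width. In these frameworks satisfiability is decidable although the whole heap may have unbounded tree-width. The price is that pointers outside the shape may be discussed with two variables only.

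Does a given specification have to pay this price? Some content invariants keep the heap tree-like. They could be absorbed into the shape, and all of MSO would then be available. Other invariants allow wirings which no tree-like description covers. A satisfiability test does not separate the two kinds, since the difference concerns an infinite family of models. For first-order logic, boundedness of tree-width is undecidable~\cite{BBIZ}, and the width can grow at intermediate rates, as it does for square grids.

This paper answers the question for a class of specifications of finite heaps that contains those of~\cite{KVZ16} and the two-forest logic of~\cite{CW16}. There are only two possibilities. In the first, once boundedly many cells and one edge per remaining component are removed, every content edge is a bridge. In the second, some arbitrarily large models have tree-width linear in their size. An algorithm tells which possibility holds. To our knowledge, both the dichotomy and the algorithm are new even for plain $C^2$.

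\medskip
\noindent\textbf{Overview and Contributions:}
\begin{itemize}
\item Section~\ref{se:logics} defines \emph{specifications}. They consist of an MSO shape of bounded tree-width, a $C^2$ sentence, and any number of ranked forests which share edges only within the shape.
\item Section~\ref{se:width} presents the main result, the decidable dichotomy between bounded and linear tree-width (Theorem~\ref{th:main}). It holds for every choice of the symbols which are regarded as visible.
\item If all binary symbols are visible, we decide whether the content can be eliminated in favour of an inductive definition (a hyperedge-replacement grammar), and we compute the definition when it exists. This happens exactly when the MSO consequences of the specification are decidable (Theorem~\ref{th:elim}). With hidden binary symbols, the existence of such a definition is undecidable (Theorem~\ref{th:ghost}).
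\item For $C^2$ with two ranked forests and numbers in unary, boundedness of tree-width is coNEXPTIME-complete (Theorem~\ref{th:complexity}). For all specifications, the decidable dichotomy also holds for clique-width (Theorem~\ref{th:cw}).
\end{itemize}

\subsection{Running Example: Auditing the Projects of a Company}\label{se:example}

We extend the company of~\cite{CKSVZ}. Employees and projects are kept in two disjoint lists. An employee may work for one project. A project may have one manager, who then works for it. Call a project \emph{staffed} if somebody works for it. We add the following rules, with a parameter $a$:
\begin{enumerate}[(i)]
\item A staffed project has at least two employees.
\item An employee may audit one project, which must be staffed.
\item At most ten employees work for a project without auditing one.
\item A project has at most $a$ auditors.
\end{enumerate}
No rule bounds the length of a list. Nevertheless, we shall see that for $a=1$ the legal heaps have an inductive definition, while for $a=2$ no inductive definition even covers them.

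\section{Logics for Heap Specification}\label{se:logics}

\subsection{Heaps and Their Graphs}

A vocabulary $\tau$ is a finite set of unary and binary relation symbols. A \emph{heap} is a finite nonempty $\tau$-structure $\mm$. Its elements are \emph{cells}, and $|\mm|$ is their number. Program variables are singleton relations and fields are partial functions; $C^2$ can express both requirements. We omit the infinite pool of unused cells which is part of the memory structures of~\cite{CKSVZ}.

For $\sigma\subseteq\tau$, the graph $G_\sigma(\mm)$ has the cells as vertices. Distinct cells are adjacent if some binary symbol of $\sigma$ relates them, in either direction. The \emph{cardinality vector} of $\mm$ lists $|\mm|$ and the sizes of all unary relations. A set of vectors is \emph{semilinear} if it is a finite union of sets $b+\mathbb{N}v_1+\dots+\mathbb{N}v_m$. The $v_j$ are called \emph{periods}.

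\subsection{MSO and Inductive Definitions}

MSO quantifies over cells, over sets of cells, and over sets of pairs of adjacent cells. An \emph{inductive definition} consists of a nullary start predicate and finitely many rules
\[
A(\bar x)\;\leftarrow\;\exists\bar y.\ a_1*\dots*a_m*A_1(\bar z_1)*\dots*A_l(\bar z_l),
\]
where the $a_j$ are relational atoms and each predicate has distinct variables as arguments. Every existential variable denotes a \emph{fresh} cell. Thus a complete unfolding of the start predicate generates the heap whose cells are its variables and whose tuples are its atoms. This is a hyperedge-replacement grammar in SL notation. Definitions whose existential variables may alias other cells, as in~\cite{BBIZ}, are not included.

We use three results of Courcelle~\cite{Cou95,CE12}.
\begin{enumerate}[(C1)]
\item The heaps generated by an inductive definition have bounded tree-width. For each $w$, one can compute an inductive definition of the heaps of tree-width at most $w$.
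\item Inductively definable classes are effectively closed under intersection with MSO-definable classes, and their emptiness is decidable.
\item The cardinality vectors of the models of tree-width at most $w$ of an MSO sentence form an effectively semilinear set.
\end{enumerate}

\subsection{Specifications}

$C^2$ is first-order logic with two variables and the quantifiers $\exists^{\geq m}$.

\begin{definition}[Specification]\label{def:spec}
A \emph{specification} $\Phi$ over $\tau$ consists of a vocabulary $\shp\subseteq\tau$ containing all unary symbols, numbers $w,r\geq1$, an MSO sentence $\alpha$ over $\shp$, a $C^2$ sentence $\beta$ over $\tau$, and binary symbols $p_1,\dots,p_k\in\tau$, where $k\geq0$. The \emph{shape graph} of a heap $\mm$ is $G_{\shp}(\mm)$. The heap is a \emph{model} of $\Phi$ if:
\begin{enumerate}[(1)]
\item its shape graph has tree-width at most $w$, and its $\shp$-reduct satisfies $\alpha$;
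\item it satisfies $\beta$;
\item each $p_i$ is the child-to-parent relation of a forest with at most $r$ children per node, and every undirected edge which lies in two of these forests lies in the shape graph.
\end{enumerate}
\end{definition}

For $k=0$ this is the framework of~\cite{KVZ16}. It includes the logic $CT^2$ as used in~\cite{CKSVZ}, where the shape is one forest. If the shape is a ranked forest and $k=1$, we obtain the logic of~\cite{CW16}, whose two forests may overlap arbitrarily.

Together with $\Phi$ we fix a set $\sigma\subseteq\tau$ of \emph{visible} symbols. The other symbols are \emph{hidden}; they serve as ghost state or as existentially quantified relations. For a model $\mm$, the $\sigma$-reduct is its \emph{visible heap} and $G_\sigma(\mm)$ is its \emph{visible graph}. An edge of the visible graph is a \emph{shape edge} if it lies in the shape graph, and a \emph{content edge} otherwise.

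Kopczy\'nski and Tan~\cite{KT15} proved that the cardinality vectors of the finite models of a $C^2$ sentence form an effectively semilinear set. Appendix~\ref{app:semilinear} combines this with (C3), using the edge-swapping method of~\cite{KVZ16}.

\begin{lemma}\label{lem:semilinear}
The cardinality vectors of the models of a specification form an effectively semilinear set.
\end{lemma}

\subsection{Running Example: The Specifications $\Phi_a$}

The only binary shape symbol is $next$, and $w=1$, $k=0$. The sentence $\alpha$ says that the heap consists of the two lists. The sentence $\beta$ says that $wrkFor$, $mngBy$ and $audits$ are partial functions between the appropriate lists, and that
\[
\begin{array}{l}
\forall x\forall y\,\big(mngBy(x,y)\to wrkFor(y,x)\big),\qquad
\forall x\,\neg\exists^{=1}y\ wrkFor(y,x),\\[2pt]
\forall x\,\big(\exists y\ audits(y,x)\to\exists y\ wrkFor(y,x)\big),\qquad
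\forall x\,\exists^{\leq a}y\ audits(y,x),\\[2pt]
\exists^{\leq10}x\,\big(\exists y\ wrkFor(x,y)\land\neg\exists y\ audits(x,y)\big).
\end{array}
\]
All symbols are visible. We call this specification $\Phi_a$.

\section{Width Analysis}\label{se:width}

\subsection{The Dichotomy}

\begin{definition}[Double handle]
A \emph{double handle} is a connected subgraph of the visible graph which remains connected when some two of its content edges are deleted together.
\end{definition}

\begin{lemma}\label{lem:nohandle}
Let $G$ be a connected subgraph of the visible graph of a model. If $G$ contains no double handle, then after the deletion of at most one content edge all its remaining content edges are bridges, and $G$ has tree-width at most $w+1$.
\end{lemma}
\begin{proof}
If some content edge is not a bridge, delete it. Every remaining content edge is now a bridge, as otherwise $G$ would be a double handle. So every block is a single edge or a subgraph of the shape graph, and the tree-width is at most $w$. Restoring one edge raises it by at most one. \qed
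\end{proof}

\begin{theorem}[Dichotomy]\label{th:main}
For every specification $\Phi$ and every set $\sigma$ of visible symbols, exactly one of the following holds.
\begin{enumerate}[(a)]
\item There is a number $c$ such that in every model some set of at most $c$ cells meets all double handles. All visible graphs then have tree-width at most $c+w+1$.
\item There are $\varepsilon>0$ and arbitrarily large models $\mm$ whose visible graphs have tree-width at least $\varepsilon|\mm|$.
\end{enumerate}
Given $\Phi$ and $\sigma$, one can decide which case holds, and compute $c$ in case (a).
\end{theorem}

\subsection{Frames}

A double handle is connected through edges of both kinds. The MSO part of a specification does not see the content edges, and $C^2$ cannot express connectivity. We therefore count a weaker pattern, which the two logics can check together.

\begin{definition}[Frame]
Let $Y$ be a set of shape edges and $Z$ a set of content edges of a model. The connected components of the graph formed by all cells and the edges $Y$ are called \emph{pieces}. The pair $(Y,Z)$ is a \emph{frame} if in each piece the $Z$-degrees of the cells add up to $0$, $2$, $3$ or $4$. A piece is \emph{branching} if the sum is $3$ or $4$. The \emph{weight} of the frame is the number of branching pieces.
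\end{definition}

The \emph{framed specification} $\Phi^+$ extends $\Phi$ by symmetric binary relations $Y$ and $Z$, unary relations which record a number from $0$ to $4$ at each cell, and a unary relation $B$. Its $C^2$ part says that $Y$ consists of shape edges, that $Z$ consists of content edges, and that the recorded numbers are the $Z$-degrees. We put $Y$ into $\shp$, which does not change the shape graph. The MSO part checks the sums in the pieces, and says that $B$ consists of one cell from each branching piece. So the models of $\Phi^+$ are the models of $\Phi$ equipped with a frame, and $|B|$ is its weight.

The next two lemmas are proved in Appendix~\ref{app:frames}.

\begin{lemma}\label{lem:light}
If all frames in all models have weight at most $\nu$, then case (a) holds, with a computable $c$ which is polynomial in $\nu$ and $w$.
\end{lemma}

\begin{lemma}\label{lem:heavy}
If the weights of frames are unbounded, then case (b) holds.
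\end{lemma}

For Lemma~\ref{lem:heavy} we keep the shape of a model and reconnect the edges of a heavy frame at random. The sentence $\beta$ cannot detect this, and the result has an expander of linear size as a minor. The forests acquire only logarithmically many cycles, and each cycle is removed by boundedly many further changes.

\begin{proof}[of Theorem~\ref{th:main}]
By Lemma~\ref{lem:semilinear} for $\Phi^+$, we can decide whether $|B|$ is bounded and compute a bound if it is. Then Lemma~\ref{lem:light} or Lemma~\ref{lem:heavy} applies. The bound on the tree-width in (a) follows from Lemma~\ref{lem:nohandle}, and it excludes (b). \qed
\end{proof}

\subsection{Eliminating Content}

We say that $\sigma$ \emph{guards} $\Phi$ if $G_\tau(\mm)=G_\sigma(\mm)$ for every model $\mm$. This holds if all binary symbols are visible. It also holds if the hidden binary relations only mark visible pointers, as when a hidden forest marks the edges of list segments.

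\begin{theorem}[Elimination of Content]\label{th:elim}
If $\sigma$ guards the specification $\Phi$, the following are equivalent.
\begin{enumerate}[(i)]
\item The visible graphs have bounded tree-width.
\item Some graph is not a minor of any visible graph.
\item The visible graphs with $n$ vertices have tree-width $o(n)$.
\item The class of visible heaps has an inductive definition.
\item The class of visible heaps is contained in an inductively definable class.
\item The set of MSO sentences true in all visible heaps is decidable.
\end{enumerate}
Given such $\Phi$ and $\sigma$, one can decide whether these conditions hold, and if so compute the definition in (iv).
\end{theorem}

For arbitrary $\sigma$, condition (i) is still decidable by Theorem~\ref{th:main}. Condition (iv) is not.

\begin{theorem}\label{th:ghost}
It is undecidable whether the visible heaps of a specification have an inductive definition. This holds even if $k=0$, only one binary symbol is hidden, and all visible graphs are forests.
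\end{theorem}

Both theorems are proved in Appendix~\ref{app:elim}.

\subsection{Running Example: One Auditor or Two}

Consider a model of $\Phi_1$ with $P$ staffed projects, in which $E$ employees work for a project. The rules give $2P\leq E\leq P+10$, so $P\leq10$. Every content edge has an end at a staffed project. Hence case (a) holds with $c=10$, and Theorem~\ref{th:elim} yields an inductive definition.

In $\Phi_2$, let employees $2j-1$ and $2j$ work for project $j$ and audit it, for all $j$. Two consecutive projects and their four employees form a double handle, and there can be arbitrarily many disjoint ones. So case (b) holds, although these particular models have bounded tree-width.

\subsection{Complexity and Dense Content}

The algorithm of Theorem~\ref{th:main} translates MSO into grammars, so it is not elementary. For the logic of~\cite{CW16} we obtain the exact complexity (Appendix~\ref{app:complexity}).

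\begin{theorem}\label{th:complexity}
Consider $C^2$ sentences over finite structures with two forests of rank $r$, where $r$ and the numbers in quantifiers are written in unary. Deciding whether the visible graphs have bounded tree-width is coNEXPTIME-complete. If the tree-width is bounded, it is at most doubly exponential in a polynomial of the input size. Hardness holds, and doubly exponential values occur, already without forests.
\end{theorem}

The product roles of~\cite{CKSVZ} can create complete bipartite graphs. These have large tree-width but a simple structure, and clique-width is the better measure for them. Appendix~\ref{app:cw} proves:

\begin{theorem}\label{th:cw}
For every specification and every set of visible symbols, either the visible graphs have bounded clique-width, or there are $\varepsilon>0$ and arbitrarily large models $\mm$ whose visible graphs have clique-width at least $\varepsilon|\mm|$. It is decidable which case holds.
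\end{theorem}

\section{Related Work}

\noindent\textbf{Shape Analysis.}
Iosif, Rogalewicz and \v{S}im\'a\v{c}ek~\cite{IRS13} obtained a decidable SL by imposing syntactic conditions which bound the tree-width. Iosif and Zuleger~\cite{IZ23} showed that a relational SL defines the MSO-definable classes of bounded tree-width. The closest work to ours is by Bozga, Bueri, Iosif and Zuleger~\cite{BBIZ}, who decide boundedness of tree-width for that SL. In their setting, large width comes from the aliasing of existential variables. In ours it comes from pointers governed by counting constraints, and the answer can depend on linear inequalities between cardinalities, as in the running example.

\smallskip
\noindent\textbf{Two-variable Logics.}
The papers~\cite{CKSVZ,CW16,KVZ16} address satisfiability and verification conditions, and~\cite{KT15} describes the sizes of models. We reuse several tools from this area. Our normal form, with its colours and stars, follows~\cite{GOR97,PH05,KVZ16}. The swaps which separate MSO from $C^2$ in Lemma~\ref{lem:semilinear} are those of~\cite{KVZ16}. Restoring reachability by exchanging edges of equal type goes back to~\cite{CW16,KSVZ}, and our criterion for it resembles the connectivity condition for Parikh images in~\cite{VSS05}. Je\.z, Michaliszyn and Witkowski~\cite{JMW26} recently decided finite satisfiability with arbitrarily many successor relations, without counting. Our results do not cover three or more forests which overlap without restriction.

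\smallskip
\noindent\textbf{Related Ideas.}
Lemma~\ref{lem:light} uses the packing and covering argument of Robertson and Seymour~\cite{RS86}. Lemma~\ref{lem:heavy} builds a random lift of a fixed graph. The expansion of such lifts was studied by Amit and Linial~\cite{AL06}. The implication from (vi) to (i) in Theorem~\ref{th:elim} is Seese's theorem~\cite{See91}.

\appendix

\section{Rewiring Heaps}\label{app:rewiring}

\subsection{Normal Form}

The \emph{1-type} of a cell is the set of atomic formulae in one variable which it satisfies. For distinct cells $u,v$, the \emph{2-type} $\tp(u,v)$ is the set of atomic formulae in $x,y$ satisfied by $(u,v)$. It includes the 1-types of both cells. If $\lambda=\tp(u,v)$, we write $\lambda^{-1}$ for $\tp(v,u)$. A 2-type is a \emph{shape type} if it makes the pair an edge of the shape graph, and \emph{visible} if it makes the pair an edge of the visible graph.

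In the next lemma some binary symbols are \emph{designated}, and a bound is given on the degree of their graphs in all models. The symbols $p_i$ are always designated.

\begin{lemma}\label{lem:nf}
From a specification $\Phi$ one can compute a specification with additional symbols, with the same $\alpha$ and the same binary shape symbols, such that the $\tau$-reducts of its models are exactly the models of $\Phi$. Its $C^2$ part is
\begin{equation}\label{eq:nf}
\forall x\forall y\,\chi\ \land\ \bigwedge_{f\in\mathcal F}\forall x\,\exists^{=1}y\ f(x,y),
\end{equation}
where $\chi$ is quantifier-free and $\mathcal F$ is a set of binary symbols. Write $u\to v$, and call this an \emph{arrow}, if $u\neq v$ and $f(u,v)$ for some $f\in\mathcal F$. Every heap satisfying~\eqref{eq:nf} has the following properties.
\begin{enumerate}[(N1)]
\item Every edge of the shape graph carries an arrow. Every edge of a designated symbol carries arrows in both directions.
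\item Condition (3) of Definition~\ref{def:spec} holds, except that the partial functions $p_i$ may have cycles of length at least three.
\item Cells $u\neq z$ have different 1-types if $u\to z$, or if $u\to v\to z$ for some $v$.
\end{enumerate}
The construction takes polynomial time if numbers are written in unary.
\end{lemma}
\begin{proof}
First add (N2) to $\beta$. Working from the inside out, replace each subformula $\exists^{\geq m}y\,\psi(x,y)$, where $m\geq1$, by a fresh atom $P(x)$, and symmetrically for the other variable. Introduce total functions $f_1,\dots,f_m$. Require that if $P(x)$ holds, their values at $x$ are distinct and satisfy $\psi$. Require that if $P(x)$ fails, every $y$ satisfying $\psi$ is among the first $m-1$ values. These are universal conditions on two variables, so we reach the form~\eqref{eq:nf}.

A graph of tree-width at most $w$ has an orientation of out-degree at most $w$. So $w$ more functions can cover the shape graph. Further functions can list all neighbours of a cell under the designated symbols. We add these functions and put (N1) into $\chi$.

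Let $d=|\mathcal F|$. The pairs in (N3) form a digraph of out-degree at most $d+d^2$, which has a proper colouring with $2(d+d^2)+1$ colours. Add unary symbols which give each cell $x$ a colour and record, for each $f\in\mathcal F$, the colour of $f(x)$. Let $\chi$ say that the records are correct. Let it also say that if $x\to y$, then the colour of $x$ differs from that of $y$, and from the colour recorded at $y$ for each $f$ with $\neg f(y,x)$. This yields (N3). \qed
\end{proof}

In the rest of this appendix the specification is in this form. A heap satisfying~\eqref{eq:nf} is called \emph{normal}; it need not be a model. The \emph{star} of a cell $u$ consists of its 1-type and the set $\{\tp(u,v): u\to v\}$. Each 2-type in the star is realized by exactly one $v$, since it contains an atom $f(x,y)$ with $f\in\mathcal F$. A 2-type is \emph{two-way} if it has arrows in both directions, and \emph{one-way} if it has an arrow in just one.

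\subsection{Switching}

\begin{lemma}\label{lem:switch}
Let $\lambda$ be two-way, let $(u_1,v_1),\dots,(u_m,v_m)$ be the pairs of type $\lambda$ in a normal heap, and let $\pi$ be a permutation of $\{1,\dots,m\}$. For every $j$, exchange the 2-types of $(u_j,v_j)$ and $(u_j,v_{\pi(j)})$. The resulting heap is normal and every cell keeps its star. Its pairs of type $\lambda$ are the $(u_j,v_{\pi(j)})$, and all other edges carrying arrows are unchanged.
\end{lemma}
\begin{proof}
As $\lambda$ is two-way, the $u_j$ are distinct and so are the $v_j$. By (N3), no $u_i$ equals a $v_j$. For $i\neq j$ there is no arrow between $u_i$ and $v_j$, since either $v_i\to u_i\to v_j$ or $v_j\to u_i\to v_i$ would contradict (N3).

So the exchanges concern disjoint sets of pairs, and each nontrivial one trades $\lambda$ for a type without arrows. They respect 1-types and create no new 2-type, so $\chi$ still holds. Each $u_j$ and each $v_j$ still has exactly one partner under $\lambda$. Hence the stars are preserved and the symbols of $\mathcal F$ remain total functions. \qed
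\end{proof}

We call this operation a \emph{switch}. If $\pi$ exchanges just two indices, we call it a \emph{transposition}; it changes four pairs of cells.

\subsection{Repairing Forests}

Let $p$ be a binary symbol which, in a normal heap, is a partial function without loops all of whose edges are two-way. Declare some 2-types \emph{fixed} and the others \emph{free}, and use the same words for the edges $(u,p(u))$ of these types. Suppose that no cycle of $p$ consists of fixed edges only. Following $p$ from a cell $v$, let $\ex(v)$ be the type of the first free edge, or $\bot$ if the path ends without one.

The \emph{type graph} of $p$ has an arc from $\lambda$ to $\ex(v)$ for every free edge $(u,v)$ of type $\lambda$. We call $p$ \emph{repairable} if it has no cycle of fixed edges and $\bot$ is reachable in the type graph from the type of every free edge. An acyclic $p$ is repairable, as one sees by following $p$ to a root. Let $L$ be the number of 2-types.

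\begin{lemma}\label{lem:repair}
If $p$ is repairable and has $m$ cycles, then at most $Lm$ transpositions of its free edges make it acyclic.
\end{lemma}
\begin{proof}
Such transpositions preserve the fixed edges, and the sets of tails and of heads of each free type. So they preserve $\ex$ and the type graph. The \emph{height} of a node of that graph is its distance to $\bot$.

Among the free edges lying on cycles, choose $(u,v)$ with a type $\lambda$ of least height. Choose an edge $(u',v')$ of type $\lambda$ for which $\ex(v')$ has smaller height. This edge lies on no cycle, because such a cycle would contain a free edge of type $\ex(v')$. Transpose the two edges, so that $p(u)=v'$ and $p(u')=v$.

The cycle through $(u,v)$ disappears, and the other cycles are unaffected. The path from $v$ still follows the old cycle to $u$. Hence every new cycle contains $(u,v')$. There is thus at most one new cycle, and it contains a free edge of type $\ex(v')$. So either the number of cycles drops, or it stays the same and the least height drops. Heights are at most $L$, so a cycle is lost within $L$ steps. \qed
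\end{proof}

Unless stated otherwise, the fixed types are the shape types. The \emph{skeleton} of a normal heap is its shape graph, with cells labelled by their stars and edges labelled by their 2-types. It determines the $\shp$-reduct. It also determines whether $p_i$ is repairable, since by (N1) the star of a cell shows of which free types it is a tail or a head.

A skeleton is \emph{good} if it has tree-width at most $w$, its $\shp$-structure satisfies $\alpha$, and every $p_i$ is repairable. Every model has a good skeleton. By (N1) and Lemma~\ref{lem:switch}, switching a type which is not a shape type preserves the skeleton.

\begin{lemma}\label{lem:good}
Suppose a normal heap has a good skeleton, and the $p_i$ have $m$ cycles in total. Then at most $Lm$ transpositions turn it into a model with the same skeleton.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:repair} to each $p_i$. By (N2), a free edge of $p_i$ belongs to no other $p_j$, so the repairs do not interfere. \qed
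\end{proof}

\section{Semilinearity}\label{app:semilinear}

\begin{proof}[of Lemma~\ref{lem:semilinear}]
Put the specification in normal form. The \emph{star vector} of a heap counts the cells with each star. The cardinality vector is a linear image of it, so it suffices to treat star vectors.

An \emph{abstract skeleton} is a graph whose vertices are labelled by stars and whose edges are labelled by shape types, subject to two conditions.
\begin{itemize}
\item The two directions of an edge have mutually inverse labels, which agree with the 1-types of the ends and contain an arrow in at least one direction.
\item For each vertex $u$, the labels of the edges $(u,v)$ with an arrow from $u$ to $v$ are exactly the shape types in the star of $u$, each occurring once.
\end{itemize}
Being a good abstract skeleton is an MSO property of graphs of tree-width at most $w$. Indeed, $\ex$ is defined by reachability along labelled edges, and the type graphs have boundedly many nodes. By (C3), the star vectors of good abstract skeletons form an effectively semilinear set $S_1$. Each star can be named by a unary symbol defined in $C^2$. So by~\cite{KT15}, the star vectors of normal heaps form an effectively semilinear set $S_2$.

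The star vector of a model lies in $S_1\cap S_2$. Conversely, take a vector in $S_1\cap S_2$. There are a good abstract skeleton $H$ and a normal heap on the same cells, with the same stars. Call an edge of $H$ \emph{correct} if its label is its 2-type in the heap. Choose the heap with as many correct edges as possible.

Suppose an edge $(u,v)$ with label $\lambda$ is not correct. We may assume that $\lambda$ has an arrow from $u$ to $v$. In the heap, $\tp(u,v')=\lambda$ for some $v'\neq v$, and $v,v'$ have the same 1-type. The pair $(u,v')$ is not a correct edge, as $u$ has only one edge labelled $\lambda$.

If $\lambda$ is one-way, then $v'\not\to u$, and $v\not\to u$ by (N3). Exchanging $\tp(u,v)$ and $\tp(u,v')$ therefore preserves normality and all stars.

If $\lambda$ is two-way, then $\lambda^{-1}$ is in the star of $v$, so $\tp(u',v)=\lambda$ for some $u'\neq u$. Transpose $(u,v')$ and $(u',v)$. The pair $(u',v)$ was not a correct edge, as $v$ has only one edge labelled $\lambda^{-1}$. Neither was $(u',v')$, which carried no arrow.

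In both cases $(u,v)$ becomes correct and no correct edge is lost, a contradiction. So all edges of $H$ are correct. By (N1) and the second condition above, the shape graph has no other edges. The heap thus has skeleton $H$, and Lemma~\ref{lem:good} gives a model with the same stars. Hence the star vectors of the models are exactly $S_1\cap S_2$, which is effectively semilinear. \qed
\end{proof}

\section{Frames and Tree-Width}\label{app:frames}

\begin{proof}[of Lemma~\ref{lem:light}]
We first show that $m$ vertex-disjoint double handles give a frame of weight at least $m$. Let $Y$ consist of their shape edges. In each double handle, contract the pieces. Its content edges then form a connected multigraph, possibly with loops, with two edges outside some spanning tree. Keep the tree and these two edges, and repeatedly delete vertices of degree one. What remains has minimum degree at least two, and one more edge than vertices. So its degrees are at most four, and one of them is at least three. Let $Z$ consist of the remaining edges of all $m$ multigraphs. Then $(Y,Z)$ is the required frame.

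Hence no model has $\nu+1$ disjoint double handles. There is a polynomial $g$ such that every graph of tree-width at least $g(t)$ has a $t\times t$ grid minor~\cite{RS86,CC16}. Let $t=(\nu+1)(w+2)$. A graph with such a minor has $\nu+1$ disjoint connected subgraphs of tree-width at least $w+2$. In a visible graph, each would contain a double handle by Lemma~\ref{lem:nohandle}. So every visible graph has a tree decomposition with bags of size at most $g(t)$.

The bags meeting a given double handle form a subtree, and no $\nu+1$ of these subtrees are pairwise disjoint. For subtrees of a tree, the least number of nodes meeting all of them equals the largest number of pairwise disjoint ones. So at most $\nu$ bags meet all double handles, and we take $c=\nu g(t)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:heavy}]
Put $\Phi^+$ in normal form, with $Z$ designated. By Lemma~\ref{lem:semilinear}, the pairs $(|\mm|,|B|)$ form a semilinear set. Since $|B|$ is unbounded, some period increases it. So there are $\delta>0$ and arbitrarily large models $\mm$ with $|B|\geq\delta|\mm|$. Fix a large one. The constants below do not depend on $\mm$.

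\smallskip\noindent\emph{A small pattern which occurs often.}
A \emph{port} is a pair $(u,\lambda)$, where $\lambda$ is a 2-type in the star of $u$ which contains $Z(x,y)$. Such a type is two-way and visible, it is not a shape type, and $\lambda\neq\lambda^{-1}$ by (N3). The \emph{profile} of a piece is the multiset of the types of its ports. We ignore pieces without ports. There are finitely many profiles, each of size two, three or four.

A multiset of profiles is \emph{balanced} if each type $\lambda$ occurs in it as often as $\lambda^{-1}$. By Dickson's lemma there are finitely many minimal nonempty balanced multisets. Every balanced multiset is a sum of minimal ones, and this applies to the profiles of the pieces of $\mm$. At least $\delta|\mm|$ pieces are branching. So some minimal multiset $y$ which contains a branching profile occurs $n\geq\delta'|\mm|$ times in the sum, for a constant $\delta'>0$.

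Form a multigraph $N$ whose vertices are the members of $y$, by pairing the occurrences of each $\lambda$ with those of $\lambda^{-1}$. Each component of $N$ is balanced, so $N$ is connected by minimality. All its degrees are at least two, and one is larger. Hence $N$ has a spanning tree $T$ and two edges $a,b$ outside $T$. The $n$ copies of $y$ give distinct pieces $(x,j)$, for $x\in V(N)$ and $1\leq j\leq n$. We identify the ports of $(x,j)$ with the edge ends at $x$, respecting types.

\smallskip\noindent\emph{Random rewiring.}
For each edge $e$ of $N$, say from $x$ to $x'$, choose a uniformly random permutation $\pi_e$ of $\{1,\dots,n\}$. Join the corresponding port of $(x,j)$ to that of $(x',\pi_e(j))$. The ports of the other pieces are balanced. For each pair $\{\lambda,\lambda^{-1}\}$, join them by a uniformly random bijection. All these choices are independent, and their number is bounded by a constant. By Lemma~\ref{lem:switch}, applied once for each pair $\{\lambda,\lambda^{-1}\}$, we obtain a normal heap $\mm'$ with these $Z$-edges and with the skeleton of $\mm$.

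\smallskip\noindent\emph{The tree-width is large.}
Keep only the edges of $Y$ and $Z$, which are visible, and contract the pieces $(x,j)$. The edges lying over $T$ form $n$ disjoint copies of $T$. Contract these as well. Given the permutations of the edges of $T$, the edges over $a$ and $b$ define two independent uniformly random permutations of the $n$ copies. So the visible graph of $\mm'$ has as a minor, up to loops and parallel edges, the $4$-regular multigraph generated by two random permutations.

With probability tending to one, the second eigenvalue of this multigraph is at most $2\sqrt3+0.01<3.5$, by Friedman's theorem~\cite{Fri08}. In that event every set $S$ of at most $n/2$ vertices is left by at least $|S|/4$ edges. If the tree-width is $t$, some set of at most $t+1$ vertices leaves components of size at most $n/2$. If $t+1\leq n/2$, some union $S$ of these components has between $n/4$ and $n/2$ vertices, and it is left by at most $4(t+1)$ edges. In either case $t+1\geq n/64$.

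\smallskip\noindent\emph{The forests have few cycles.}
Every cycle of a $p_i$ in $\mm'$ uses a $Z$-edge, because $\mm$ is a model. Start without the $Z$-edges, and reveal the random bijections one edge at a time. For a bijection whose edges belong to $p_i$, go through its heads in a fixed order. The next head $v$ receives a uniformly random tail $u$ among the $m$ remaining ones. This closes a cycle only if the path from $v$ along the current $p_i$-edges ends at $u$. As $p_i$ is a partial function, at most one choice of $u$ does so.

Each bijection therefore closes at most $\sum_{m\leq|\mm|}1/m$ cycles in expectation. By Markov's inequality, with probability at least $1/2$ there are $O(\log|\mm|)$ cycles in total.

\smallskip
For large $\mm$, some outcome has both properties. Lemma~\ref{lem:good} turns it into a model by changing $O(\log|\mm|)$ pairs. Each changed pair lowers the tree-width by at most one. The resulting model has $|\mm|$ cells, and its visible graph has tree-width at least $\delta'|\mm|/64-O(\log|\mm|)$. \qed
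\end{proof}

\section{Inductive Definability}\label{app:elim}

\begin{proof}[of Theorem~\ref{th:elim}]
A class of bounded tree-width excludes a complete graph as a minor, so (i) implies (ii). Graphs excluding a fixed minor have tree-width $O(\sqrt n)$~\cite{AST90}, so (ii) implies (iii). Theorem~\ref{th:main} shows that (iii) implies (i). It also decides (i) and computes a bound.

Since $\sigma$ guards $\Phi$, we can compute an MSO sentence defining the visible heaps. It quantifies existentially over the hidden relations; a binary one is a set of adjacent pairs together with a set of loops. It then states the three conditions of Definition~\ref{def:spec}. The bound $w$ is expressed by the excluded minors for tree-width $w$, which are computable~\cite{Lag98}.

By (C1) and (C2), condition (i) now implies (iv), effectively, and (iv) implies (vi). Clearly (iv) implies (v), and (v) implies (i) by (C1). Finally, (vi) makes the MSO theory of the visible graphs decidable, with quantification over edge sets. Every class of graphs with this property has bounded tree-width~\cite{See91}. \qed
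\end{proof}

For Theorem~\ref{th:ghost}, call a heap a \emph{triple} if it is the disjoint union of a word, stored as a list, and two rooted trees $T_2$ and $T_3$. Every node has at most three children, and unary symbols mark the three parts.

\begin{lemma}\label{lem:trees}
For a fixed word $z$, the triples with word $z$ and $|T_2|=|T_3|$ have no inductive definition.
\end{lemma}
\begin{proof}
Suppose they have one. Let $l$ bound the arities of its predicates and the numbers of existential variables and of predicate atoms in a rule. Consider a subderivation of a complete derivation. Its \emph{imbalance} is the number of $T_2$-cells it creates minus the number of $T_3$-cells. Replacing it by a fixed subderivation from the same predicate gives another member of the class. Among the cells created elsewhere, this can change the labels of the at most $l$ arguments only. So all imbalances are bounded by a constant.

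For $q\in\{2,3\}$, let $T_q$ be a tree with $n$ nodes in which every node has $q$ possibly empty subtrees, with sizes differing by at most one. The size of a subtree at depth $i$ is then within $2$ of $nq^{-i}$. Take a derivation of this triple, and a minimal subderivation which creates more than $n$ cells. One of its immediate subderivations creates a set $X$ with $(n-l)/l\leq|X|\leq n$.

Every edge leaving $X$ ends at an argument, so there are at most $4l$ such edges. The indicator function of $X\cap T_q$ is therefore a signed sum of the indicators of at most $4l+1$ subtrees: one for each leaving edge, and possibly the whole tree. Hence $|X\cap T_q|/n$ is within $O(1/n)$ of the set $D_q$ of sums of $4l+1$ numbers from $\{0\}\cup\{\pm q^{-i}:i\geq0\}$. This set is compact.

Since the imbalance is bounded and $z$ is fixed, along some sequence $n\to\infty$ the two ratios have a common limit in $[1/(2l),1/2]$. The limit belongs to $D_2\cap D_3$. Its denominator is thus a power of two and a power of three, so it is an integer. This is a contradiction. \qed
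\end{proof}

\begin{proof}[of Theorem~\ref{th:ghost}]
Given a two-counter machine, write its computations as words, with the counters in unary. There is an MSO formula $\theta(X,X')$ such that a nonempty word is not a halting computation from the initial configuration if and only if it has sets with $\theta(X,X')$ and $|X|<|X'|$. For an error in the format, the states or the zero tests, $\theta$ takes an empty set and a singleton. For a wrong counter value, it takes, in either order, the blocks of that counter in two consecutive configurations, with one position added to account for an increment or decrement.

Specify the triples in which the word is not such a computation or the two trees have equal size. The sets $X,X'$ and the choice between the alternatives are hidden unary relations. One hidden binary relation is required by $\beta$ to be a non-surjective injection from $X$ to $X'$ in the first alternative, and a bijection between the trees in the second.

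If the machine does not halt, all triples are visible heaps, and they have an inductive definition by (C1) and (C2). Suppose it halts with computation $z$. By (C2), an inductive definition of the visible heaps would give one for those with word $z$, contradicting Lemma~\ref{lem:trees}. \qed
\end{proof}

\section{Complexity for Two Forests}\label{app:complexity}

We prove Theorem~\ref{th:complexity}. Let $q$ and $p$ be the two forests. We regard $q$ as the shape and put $p_1=p$.

The framed specification can be written in $C^2$ with the same two forests, in polynomial size. Pieces are subtrees of $q$. Label each cell with the sum of the $Z$-degrees in the part of its piece below it, itself included. The labels range from $0$ to $4$, and $C^2$ can check each label against those of the children. The top cell of a piece must not have label $1$, and $B$ consists of the top cells with label $3$ or $4$.

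Add to the $C^2$ part that $q$ is a partial function with at most $r$ preimages per cell and without cycles of length one or two. Pass to the normal form with $q$, $p$ and $Z$ designated. The number $d=|\mathcal F|$ is polynomial.

\begin{lemma}\label{lem:pump}
There is a threshold $\Theta$, doubly exponential in a polynomial of the input size, such that if some model has $|B|>\Theta$, then $|B|$ is unbounded.
\end{lemma}
\begin{proof}
Take a model $\mm$. Using polynomially many new unary symbols, store at each cell its value $\ex$ for $p$. Types and stars now refer to this larger vocabulary, except that $\ex$ and the type graph of $p$ keep their old meaning. The numbers $L$ of 2-types and $S$ of stars are singly exponential.

Call a multiset of stars \emph{balanced} if each two-way type occurs as often as its inverse. This is a homogeneous system of at most $L$ equations in $S$ unknowns, with coefficients $0$ and $\pm1$. Its minimal nonzero solutions over $\mathbb N$ have size at most $K=(1+S)^L$~\cite{Pot91}. The stars of $\mm$ form a sum of such solutions. Call a star \emph{rare} if it occurs fewer than $D=2(d+1)^2$ times in $\mm$. At most $SD$ summands contain a rare star. Put $\Theta=KSD$. If $|B|>\Theta$, some summand $y$ contains the star of a cell in $B$, and no rare star.

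For a star $s$ in $y$, let $U_s$ be the set of cells with that star. Call a cell $z$ an \emph{$s$-hub} if every cell of $U_s\setminus\{z\}$ is joined to $z$ by an arrow in some direction. An $s$-hub receives arrows from at least $|U_s|-d-1\geq|U_s|/2$ cells of $U_s$. So there are at most $2d$ such hubs. Choose $u_s\in U_s$ which is neither an $s$-hub nor the target of an arrow from one. Then $u_s$ has a one-way arrow to every $s$-hub.

Given $n$, add new cells whose stars are $n$ copies of $y$, and assign 2-types as follows.
\begin{itemize}
\item A new cell with star $s$ gets the one-way arrows of $u_s$, with the same targets and types.
\item The two-way types are paired among the new cells, which is possible by balance. By (N3), this joins no cell to itself. It joins no two cells twice, as the two-way types in one star lead to different 1-types.
\item In a remaining pair of a new cell with star $s$ and an old cell $z$, the cell $z$ is not an $s$-hub. Copy the type of a pair $(u,z)$ without arrows, where $u\in U_s$.
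\item For a remaining pair of new cells with stars $s$ and $s'$, do the same with some $z\in U_{s'}$ which is not an $s$-hub.
\end{itemize}
The result is a normal heap with the same set of stars as $\mm$.

We repair $q$ first, declaring all types free. Its type graph then depends only on the set of stars, so $q$ is repairable, as it is in $\mm$. Lemma~\ref{lem:repair} makes $q$ a forest and preserves all stars.

Next consider $p$, with the shape types fixed as usual. Its fixed edges lie in the undirected forest of $q$, and $p$ has no cycles of length one or two. So it has no cycle of fixed edges. The stored value of $\ex$ is $\bot$ at a root, is the old type of the outgoing edge if that edge is free, and is the parent's stored value otherwise. These facts are properties of stars, so they are inherited from $\mm$. Hence the stored values are correct, and $p$ has the same type graph as in $\mm$. Drop the stored values and repair $p$, which leaves $q$ unchanged. We obtain a model with $|B|\geq n$. \qed
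\end{proof}

\begin{proof}[of Theorem~\ref{th:complexity}]
A $C^2$ sentence of size polynomial in $m$, with fresh symbols, can say the following. The cells of a subset of $B$ carry $m$-bit numbers, and one carries $0$. Each of them with a number $j<2^m-1$ has two $R$-successors in the subset with number $j+1$. No cell has two $R$-predecessors. A heap can be expanded to satisfy this sentence exactly if $|B|\geq2^{2^m}-1$.

Choose a polynomial $m$ for which this number exceeds $\Theta$. By Lemmas~\ref{lem:light}, \ref{lem:heavy} and~\ref{lem:pump}, the tree-width is unbounded if and only if the framed specification has a model satisfying this sentence. Finite satisfiability of $C^2$ with two ranked forests is in NEXPTIME~\cite{CW16}, so boundedness is in coNEXPTIME. In the bounded case, Lemma~\ref{lem:light} with $\nu=\Theta$ gives the doubly exponential bound.

Finite satisfiability of $C^2$ is NEXPTIME-hard~\cite{PH05}. Relativize a given sentence to a fresh nonempty unary relation, and let the only visible symbol be a fresh unconstrained binary one. The tree-width is bounded exactly if the sentence has no finite model. This proves hardness.

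Finally, strengthen the sentence above so that the whole heap is the complete binary tree with $2^m$ levels. Require that every cell carries a number, that only one carries $0$, that $R$ always increases the number by one, that no cell has more than two successors, and that every cell with a positive number has a predecessor. With an unconstrained visible relation, the largest tree-width is $2^{2^m}-2$. \qed
\end{proof}

\section{Clique-Width}\label{app:cw}

\begin{proof}[of Theorem~\ref{th:cw}]
Put the specification in normal form, with $d=|\mathcal F|$. A 2-type is \emph{silent} if it has no arrows and satisfies $\chi(x,y)\land\chi(y,x)$. In a model, a silent type can be replaced by any silent type with the same 1-types. The heap stays normal, and by (N1) its shape and forests do not change.

Call a pair of 1-types, possibly equal, \emph{open} if it has both a visible and an invisible silent type. By Lemma~\ref{lem:semilinear}, with unary symbols naming the 1-types, we can decide whether both members of some open pair can occur arbitrarily often in the same model.

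\smallskip\noindent\emph{Case 1: they can.}
Then in one of the linear sets the sum of the periods increases both counts. So there are arbitrarily large models $\mm$ with disjoint sets $U,U'$ of equal size $\Omega(|\mm|)$, consisting of cells of the two 1-types. Choose $A_0\subseteq U'$ of size $\lfloor|U|/(2d)\rfloor$, and let $m$ be the largest power of two not exceeding $|A_0|/(2d)$. Choose $m$ cells $A\subseteq U$ which receive no arrow from $A_0$, and then $m$ cells $A'\subseteq A_0$ which receive no arrow from $A$. All pairs between $A$ and $A'$ are silent. Reassign their types so that the visible pairs are the entries $+1$ of an $m\times m$ Hadamard matrix.

Suppose the resulting visible graph has a clique-width expression with $h$ labels. Some subexpression has a vertex set $X$ containing between one third and two thirds of $A$. The vertices of $X$ have at most $h$ different neighbourhoods outside $X$. At least half of $A'$ lies on one side of this cut, and at least a third of $A$ on the other. This gives a submatrix with at least $m^2/6$ entries and rank at most $h$. The squares of its singular values add up to the number of entries, and each square is at most $m$. So $h\geq m/6=\Omega(|\mm|)$.

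\smallskip\noindent\emph{Case 2: they cannot.}
Then in every model a bounded set of cells meets all pairs of cells whose 1-types form an open pair. Call a pair of 1-types \emph{full} if it has a visible silent type and is not open. Let $G'$ be obtained from the visible graph $G$ by complementing adjacency on all pairs of cells whose 1-types form a full pair. Outside the bounded set, every edge of $G'$ carries an arrow. As arrows have out-degree at most $d$, there is a constant $t$ such that no $G'$ has $K_{t,t}$ as a subgraph.

The clique-widths of $G$ and $G'$ differ by at most a constant factor. To see this, use NLC-width, which is within a factor two of clique-width~\cite{Joh98}. An NLC-expression inserts all edges between two parts when it joins them, according to their labels. Adding the 1-types to the labels therefore turns an expression for one graph into an expression for the other.

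The graph $G'$ has a quantifier-free definition. We add it to the specification as a fresh symbol, make this the only visible symbol, and apply Theorem~\ref{th:main}. If the graphs $G'$ have bounded tree-width, they have bounded clique-width~\cite{CE12}, and so do the graphs $G$. Otherwise arbitrarily large ones have linear tree-width. A graph of clique-width $h$ without a subgraph $K_{t,t}$ has tree-width less than $3th$~\cite{GW00}. So these $G'$, and the corresponding $G$, have linear clique-width. \qed
\end{proof}

\end{document}
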